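\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{PRO}{Proposition}
\newtheorem{COR}{Corollary}
\newtheorem{DEF}{Definition}
\newtheorem{HYP}{Hypothesis}
\newtheorem{example}{Example}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\DC}{\textbf{no-DC}}
\newcommand{\DBC}{\textbf{no-DBC}}
\newcommand{\DEC}{\textbf{no-DEC}}
\newcommand{\DBEC}{\textbf{no-DBEC}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}
\title{Backdoors as Trapdoors:\\ Conditional Hardness of Answer-Set Programs\\ with Hidden Strong Backdoors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal logic program can be solved in time $2^k$ times a polynomial if we are given a strong backdoor of size $k$ to the programs without directed bad even cycles. Finding such a backdoor is hard, but this does not exclude an algorithm that profits from its mere existence. We show that no such algorithm is fixed-parameter tractable, assuming two average-case hypotheses: Goldreich's generator is pseudorandom, and no single polynomial time bound suffices to detect all planted dense hypergraphs of constant size. The lower bound already holds for backdoors to acyclic programs. It therefore covers stratified programs and both directed parity classes, and it carries over to 3-SAT with strong unit-propagation backdoors. We also prove, without any hypothesis, that the answer sets of a normal program can be listed in fixed-parameter time when the parameter is backdoor size plus directed treewidth.
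\end{abstract}

\section{Introduction}
In answer-set programming (ASP) a problem is written as a logic program whose answer sets are the solutions. Backdoors are meant to explain why many such programs are easy. A \emph{strong backdoor} is a set of atoms, every assignment to which puts the program into a tractable \emph{target class}. The notion is due to Williams, Gomes, and Selman~\cite{WGS} and was brought to ASP by Fichte and Szeider~\cite{FS}.

Fichte~\cite{F} enlarged the target classes by looking at the parity of the negative edges on a cycle. The largest of his classes, \DBEC, forbids only the directed cycles with a nonzero even number of negative edges. He showed that even recognizing this class is co-NP-hard. Finding strong backdoors is W[2]-hard also for its subclasses of acyclic programs, stratified programs, and programs without directed even cycles~\cite{F,FS}.

These results concern the search for a backdoor. What we actually want is the answer sets, and the two tasks can differ. For instance, a CNF formula with a small strong backdoor to bounded treewidth can be solved in fixed-parameter time~\cite{GS13}, although finding a smallest such backdoor is W[1]-hard~\cite{BMSS}. The programs in the hardness proofs of~\cite{F} are likewise easy to solve. So the basic question remains: \emph{is a program easy because it has a small strong backdoor, or only when somebody tells us the backdoor?}

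\subsection*{Contribution}
We give a conditional answer for all four directed target classes. The two hypotheses are stated in Section~\ref{sec:hyp}. The first is the usual pseudorandomness assumption for Goldreich's generator on random hypergraphs. The second is a constant-size version, which we formulate here, of the planted dense subhypergraph assumption.
\begin{enumerate}
\item Under both hypotheses, for every $c$ there is a $k$ such that time $O(\|P\|^c)$ does not suffice to decide the consistency of normal programs $P$ with a strong backdoor of size $k$ to acyclic programs (Theorem~\ref{the:hard}). Thus ASP is not fixed-parameter tractable in the size of a smallest strong backdoor to any of the four classes.
\item Under the same hypotheses, the same holds for 3-SAT and strong backdoors with respect to unit propagation (Corollary~\ref{cor:sat}).
\item Unconditionally, if a normal program has a strong \DBEC-backdoor of size $k$ and directed treewidth $w$, its answer sets can be listed in time $2^{O((k+w)^2)}\|P\|^{O(1)}$ without knowing the backdoor (Theorem~\ref{the:dtw}).
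\end{enumerate}
We do not prove W[1]-hardness in (1). Proposition~\ref{pro:why} shows that some parameterized hypothesis is unavoidable, and that W[1]-hardness would give short certificates for the absence of cliques.

Gaspers and Szeider~\cite{GS12} consider this \emph{permissive} use of backdoors for SAT and prove lower bounds for weak backdoors. Hemaspaandra and Narv\'aez~\cite{HN} give hard formulas whose strong backdoors are easy to find, but those backdoors grow with the formula. We know of no earlier lower bound for solving instances with hidden strong backdoors of bounded size.

Our proof makes the backdoor a secret key. The idea of using a planted dense subhypergraph as a key for Goldreich's generator, and with it the pairing of these two kinds of hypotheses, comes from the cryptosystem of Applebaum, Barak, and Wigderson~\cite{ABW}. We remove its decryption errors with the random shift of Naor's commitment scheme~\cite{Naor}. The main new step is a program in which every assignment to the key destroys every cycle. For this we construct a colored version of the digraphs of Anbalagan et al.~\cite{AHLNVW}.

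\section{Formal Background}
All programs in this paper are \emph{normal}. A program $P$ is a finite set of rules
\[
a\leftarrow b_1,\dots,b_i,\neg c_1,\dots,\neg c_j
\]
over atoms. The atom $a$ is the \emph{head}, and the literals to the right form the \emph{body}. We write $\at(P)$ for the set of atoms of $P$, $\|P\|$ for its encoding length, and $[n]$ for $\{1,\dots,n\}$. For a set $M$ of atoms, $P^M$ arises by deleting each rule with a literal $\neg c$, $c\in M$, and then all remaining negative literals. If $M$ is the least model of $P^M$, it is an \emph{answer set}. This can be checked in polynomial time. The set of answer sets is $\AS(P)$, and \textsc{Consistency} asks whether $\AS(P)\neq\emptyset$.

The \emph{dependency graph} $D_P$ has the vertex set $\at(P)$. Each rule as above contributes positive edges from $a$ to $b_1,\dots,b_i$ and negative edges from $a$ to $c_1,\dots,c_j$. Parallel edges of different signs are both kept. A program is \emph{tight} if its positive edges form no cycle. The answer sets of a tight program are exactly the sets $M$ that consist of the heads of the rules whose bodies are true in $M$~\cite{Fages}.

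\subsection{Strong Backdoors}
\begin{DEF}[\cite{FS}]
Let $X$ be a set of atoms and $\tau:X\to\{0,1\}$. The program $P_\tau$ is obtained by deleting every rule whose head is in $X$ or whose body has a literal falsified by $\tau$, and then all remaining literals over $X$. The set $X$ is a \emph{strong $\mathcal C$-backdoor} of $P$ if $P_\tau\in\mathcal C$ for every $\tau:X\to\{0,1\}$.
\end{DEF}

\subsection{Target Classes}
A directed cycle of $D_P$ is \emph{bad} if it has a negative edge, and \emph{even} if its number of negative edges is even. The classes \DC, \DBC, \DEC, and \DBEC{} consist of the programs without directed cycles, bad cycles, even cycles, and bad even cycles, respectively. The class \DBC{} is that of stratified programs. Each of the four classes contains \DC{} and is contained in \DBEC. We therefore prove the lower bound for \DC{} and the upper bound for \DBEC.

\begin{example}\label{ex}
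Let $P=\{a\leftarrow b,\neg c;\ b\leftarrow c,\neg a;\ c\leftarrow a,\neg b\}$. The cycle $(a,b,a)$ avoids $c$, but its two rules disagree about $c$. Either value of $c$ deletes one of them, and $\{c\}$ is a strong \DC-backdoor.
\end{example}

Let $\mathrm{WF}(P)$ be the set of atoms that are true in the well-founded model of $P$. It is computable in polynomial time. We use the following theorem of Zhao.

\begin{LEM}[\cite{Zhao,LZ}]\label{lem:zhao}
If $P\in\DBEC$, then $\AS(P)\subseteq\{\mathrm{WF}(P)\}$.
\end{LEM}

\subsection{Hypotheses}\label{sec:hyp}
Fix integers $d,s\ge2$ and a predicate $\pi:\{0,1\}^d\to\{0,1\}$. A \emph{hypergraph} is a list of \emph{edges}, each an ordered $d$-tuple of distinct vertices. A map on vertices is applied to an edge entry by entry. Put $m=n^s$, and let $\GG_0$ be the distribution of hypergraphs $G=(E_1,\dots,E_m)$ on $[n]$ with independent uniform edges. Goldreich's generator~\cite{Gol} maps a seed $\sigma:[n]\to\{0,1\}$ to
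\[
f_G(\sigma)=\bigl(\pi(\sigma(E_1)),\dots,\pi(\sigma(E_m))\bigr).
\]
The \emph{advantage} of a test between two distributions is the absolute difference of its acceptance probabilities.

\begin{HYP}\label{hyp:prg}
For every $c$, with probability $1-o(1)$ over $G\sim\GG_0$, no circuit of size $n^c$ has advantage more than $n^{-c}$ between $f_G(\sigma)$, for uniform $\sigma$, and a uniform string of $m$ bits.
\end{HYP}

This assumption is widely used. For every $s$, Applebaum and Lovett~\cite{AL} propose the XOR-MAJ predicates of sufficiently large arity; see~\cite{DV} for a discussion.

A \emph{pattern} is a hypergraph $Q=(e_1,\dots,e_g)$ on $[q]$, where $q\ge d$, in which every vertex lies in at least $6q$ edges. To sample from $\GG_1=\GG_1(Q)$, draw a hypergraph from $\GG_0$, choose uniform injections $\varphi:[q]\to[n]$ and $\iota:[g]\to[m]$, and overwrite $E_{\iota(j)}$ with $\varphi(e_j)$ for each $j$. We call $\iota([g])$ the set of \emph{planted positions}.

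\begin{HYP}\label{hyp:plant}
For every $c$ there is a pattern $Q$ such that every randomized algorithm with running time $O(n^c)$ has advantage less than $1/10$ between $\GG_0$ and $\GG_1(Q)$ for all sufficiently large $n$.
\end{HYP}

Here $Q$ is fixed while $n$ grows. The hypothesis says only that the exponent needed for detection is unbounded over all patterns. It prescribes neither the patterns nor a rate of growth. It is a parameterized analogue of the unbalanced expansion assumption of~\cite{ABW} and of the dense-versus-random conjecture~\cite{BCCFV}. In those the planted part grows with $n$, and we do not claim that they imply Hypothesis~\ref{hyp:plant}.

A natural candidate is $s=3$, a large $d$, and $Q$ with $q^2$ independent random edges. For large $q$ this is a pattern with high probability. The probability that some $j$ of its edges span at most $(d-3)j$ vertices is at most
\[
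\binom{q^2}{j}2^{dj}\Bigl(\frac{dj}{q-d}\Bigr)^{3j}=\bigl(O(j^2/q)\bigr)^j .
\]
So for a small constant $\varepsilon>0$, with high probability every piece of $Q$ with at most $\varepsilon\sqrt q$ edges already has $\Omega(n)$ expected copies in $\GG_0$. Searching for a small piece therefore gives no evident test. For planted parts of size $n^\gamma$, $\gamma<1/2$, with the same exponents $2$ and $3$, low-degree tests provably fail~\cite{DMW}. These remarks are only evidence, and no proof below uses them.

\section{Hiding a Backdoor}
We encode the search for a pattern in a hypergraph as a program. Cycles will be destroyed as in Example~\ref{ex}: two rules on the cycle disagree about a backdoor atom. To hide these atoms, we put them among many decoys in the same rule bodies. The difficulty is that the decoys lie on new cycles, which must be destroyed too. We first build a digraph that handles all these cycles at once.

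\subsection{Digraphs with Colorful Cycles}
There are digraphs of arbitrarily large girth in which any two vertices have a common out-neighbor. This was derived in~\cite{AHLNVW} from a theorem of Haight in additive number theory. We also need control over colors, and obtain it by a direct construction.

\begin{LEM}\label{lem:skeleton}
For all integers $g\ge t\ge1$ there are a finite digraph $K$ and a surjective coloring $\chi:V(K)\to[g]$ with the following properties.
\begin{enumerate}
\item[(i)] Every closed walk of positive length has more than $t$ colors.
\item[(ii)] For all $v,v'\in V(K)$, possibly equal, and every $A\subseteq[g]$ with $|A|\ge3t$, the vertices $v$ and $v'$ have a common out-neighbor with a color in $A$.
\end{enumerate}
\end{LEM}
\begin{proof}
Let $\mathcal F$ be the family of $t$-element subsets of $[g]$. The vertices of $K$ are the pairs $(j,\mu)$ with $j\in[g]$ and $\mu:\mathcal F\to\{0,1,2,\dots\}$ such that $\sum_F\mu(F)\le|\mathcal F|$. The color of $(j,\mu)$ is $j$. There is an edge from $(j,\mu)$ to $(j',\mu')$ if $\mu'(F)>\mu(F)$ for every $F\in\mathcal F$ that contains $j'$.

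If a closed walk had at most $t$ colors, some $F\in\mathcal F$ would contain them all. The value at $F$ would then increase strictly along every edge of the walk, which is impossible. This proves (i).

For (ii), let $\mu$ and $\mu'$ be the second components of $v$ and $v'$. For $j\in A$ put $\mu_j(F)=1+\mu(F)+\mu'(F)$ if $j\in F$, and $\mu_j(F)=0$ otherwise. Each $F$ has $t$ elements, so
\[
\sum_{j\in A}\sum_F\mu_j(F)\le t\sum_F\bigl(1+\mu(F)+\mu'(F)\bigr)\le3t|\mathcal F|\le|A|\,|\mathcal F| .
\]
Hence $(j,\mu_j)$ is a vertex for some $j\in A$. It is an out-neighbor of both $v$ and $v'$.
\end{proof}

\subsection{The Program}
Fix a pattern $Q=(e_1,\dots,e_g)$ on $[q]$. Let $K$ and $\chi$ be given by Lemma~\ref{lem:skeleton} with $t=2q$, and abbreviate $e_{\chi(v)}$ by $e_v$. Every $p\in[q]$ lies in at least $3t$ edges, so (ii) gives:
\begin{quote}
$(*)$ For all $v,v'\in V(K)$ and $p\in[q]$, there is a common out-neighbor $v''$ of $v$ and $v'$ with $p\in e_{v''}$.
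\end{quote}

Let $\lambda=\lceil\log_2(100g^2)\rceil$ and $\Sigma=\{0,1\}^\lambda$. We extend $\pi$ to a map $\Sigma^d\to\Sigma$ by applying it in each of the $\lambda$ coordinates. A vector $b\in\Sigma^g$ is \emph{frustrated} if every map $\alpha:[q]\to\Sigma$ satisfies fewer than $2q$ of the equations
\[
\pi(\alpha(e_j))=b_j\qquad(j\in[g]).
\]

\begin{LEM}\label{lem:frust}
A uniform $b\in\Sigma^g$ is frustrated with probability at least $0.99$.
\end{LEM}
\begin{proof}
Take a union bound over $\alpha$ and over the sets of $2q$ equations. The failure probability is at most $2^{\lambda q}g^{2q}2^{-2\lambda q}=(g^2/2^\lambda)^q\le0.01$.
\end{proof}

An \emph{instance} $(G,y,T)$ consists of a hypergraph $G=(E_1,\dots,E_m)$ on $[n]$, edge labels $y\in\Sigma^m$, and an injective \emph{table} $T:[n]\to\{0,1\}^L$. For $b\in\Sigma^g$, a \emph{$b$-copy} is a map $\varphi:[q]\to[n]$ such that for every $j\in[g]$ some $i\in[m]$ has $E_i=\varphi(e_j)$ and $y_i=b_j$.

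For $v\in V(K)$ let $I_v=\{i\in[m]: y_i=b_{\chi(v)}\}$. For $i\in I_v$ and $p\in e_v$, let $E_i(v,p)$ be the entry of $E_i$ at the position that $p$ has in $e_v$. The program uses three kinds of atoms for each $v\in V(K)$:
\begin{itemize}
\item $a_{v,i}$ for $i\in I_v$, meaning that $e_v$ is mapped to $E_i$;
\item $x_{v,p,\ell}$ for $p\in e_v$ and $\ell\in[L]$, holding bit $\ell$ of the table entry of the image of $p$;
\item $z_v$, which forces some $a_{v,i}$ to be true.
\end{itemize}
For an atom $x$ we write $x^1=x$ and $x^0=\neg x$.

\begin{DEF}
The program $P_b(G,y,T)$ has one rule for each atom:
\begin{align*}
a_{v,i}&\leftarrow\bigl\{\,x_{v',p,\ell}^{\,T(E_i(v,p))_\ell} : (v,v')\in E(K),\ p\in e_v\cap e_{v'},\ \ell\in[L]\,\bigr\},\\
x_{v,p,\ell}&\leftarrow\bigl\{\,\neg a_{v,i} : i\in I_v,\ T(E_i(v,p))_\ell=0\,\bigr\},\\
z_v&\leftarrow\{\neg z_v\}\cup\bigl\{\,\neg a_{v,i}: i\in I_v\,\bigr\}.
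\end{align*}
\end{DEF}

The program is tight, since all positive edges lead from $a$-atoms to $x$-atoms. For fixed $Q$ it has $O(mL)$ literal occurrences.

\begin{LEM}\label{lem:cons}
The program $P_b(G,y,T)$ has an answer set if and only if there is a $b$-copy.
\end{LEM}
\begin{proof}
By tightness, $M$ is an answer set if and only if each atom is in $M$ exactly when the body of its rule is true in $M$.

Let $\varphi$ be a $b$-copy. Put $a_{v,i}$ into $M$ if $E_i=\varphi(e_v)$, put $x_{v,p,\ell}$ into $M$ if $T(\varphi(p))_\ell=1$, and put no $z_v$ into $M$. For every $v$ some $a_{v,i}$ is in $M$, and each such $i$ has $E_i(v,p)=\varphi(p)$ for all $p\in e_v$. So the body for $z_v$ is false, and the body for $x_{v,p,\ell}$ is true exactly when $T(\varphi(p))_\ell=1$. By $(*)$, each $p\in e_v$ lies in $e_{v'}$ for some out-neighbor $v'$ of $v$. Thus the body for $a_{v,i}$ is true exactly when $T(E_i(v,p))=T(\varphi(p))$ for all $p\in e_v$. As $T$ is injective, this means $E_i=\varphi(e_v)$. Hence $M$ is an answer set.

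Conversely, let $M$ be an answer set. The rule for $z_v$ forces $z_v\notin M$ and $a_{v,i(v)}\in M$ for some $i(v)\in I_v$. Suppose $p\in e_v\cap e_{v'}$, and take $v''$ from $(*)$. The bodies for $a_{v,i(v)}$ and $a_{v',i(v')}$ are true, and both prescribe all the atoms $x_{v'',p,\ell}$. Therefore $E_{i(v)}(v,p)$ and $E_{i(v')}(v',p)$ have the same table entry, and so they are equal. It follows that $\varphi(p)=E_{i(v)}(v,p)$ does not depend on $v$. Since $\chi$ is surjective, $\varphi$ is a $b$-copy.
\end{proof}

The next lemma gives the backdoor. The objects $h$, $J$, and $S$ in its statement are not needed to write down the program.

\begin{LEM}\label{lem:backdoor}
Let $b$ be frustrated. Suppose that $h:[n]\to\Sigma$, $J\subseteq[L]$, and $S\subseteq[m]$ satisfy:
\begin{enumerate}
\item[(a)] if $T(u)$ and $T(u')$ agree on $J$, then $h(u)=h(u')$;
\item[(b)] $y_i=\pi(h(E_i))$ for all $i\notin S$.
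\end{enumerate}
Then $P=P_b(G,y,T)$ has a strong \DC-backdoor of size at most $|V(K)|\,(d|J|+|S|+1)$.
\end{LEM}
\begin{proof}
Let $X$ consist of all $x_{v,p,\ell}$ with $\ell\in J$, all $a_{v,i}$ with $i\in S$, and all $z_v$. Its size is as claimed. Suppose that $D_{P_\tau}$ has a cycle for some $\tau:X\to\{0,1\}$.

The cycle alternates between $a$-atoms and $x$-atoms. Any two steps $a_{v,i}\to x_{v',p,\ell}\to a_{v',i'}$ on it have $(v,v')\in E(K)$. So the cycle gives a closed walk in $K$, which has more than $2q$ colors. For every $a_{v,i}$ on the cycle we have $i\notin S$, and $\tau$ falsifies no literal in the body of its rule.

Let $a_{v,i}$ and $a_{v',i'}$ be on the cycle, let $p\in e_v\cap e_{v'}$, and take $v''$ from $(*)$. For each $\ell\in J$, both bodies contain a literal over $x_{v'',p,\ell}\in X$. Neither literal is falsified, so
\[
T(E_i(v,p))_\ell=\tau(x_{v'',p,\ell})=T(E_{i'}(v',p))_\ell .
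\]
By (a), $h(E_i(v,p))=h(E_{i'}(v',p))$. Hence there is a map $\alpha:[q]\to\Sigma$ with $\alpha(p)=h(E_i(v,p))$ for every $a_{v,i}$ on the cycle and every $p\in e_v$. For each such atom, (b) and $i\in I_v$ give
\[
\pi(\alpha(e_v))=\pi(h(E_i))=y_i=b_{\chi(v)} .
\]
So $\alpha$ satisfies more than $2q$ of the equations, although $b$ is frustrated. This contradiction shows that every $P_\tau$ is acyclic.
\end{proof}

\subsection{Hardness for Directed Target Classes}
We now produce instances that satisfy (a) and (b) but look as if their labels and tables were random. A fast algorithm for programs with small backdoors must then also work with random labels and tables, where it detects the planted pattern.

\begin{THE}\label{the:hard}
Assume that Hypotheses~\ref{hyp:prg} and~\ref{hyp:plant} hold for one common choice of $d$, $s$, and $\pi$. Then for every $c$ there is a $k$ such that no bounded-error randomized algorithm decides \textsc{Consistency} in time $O(\|P\|^c)$ on all programs $P$ with a strong \DC-backdoor of size at most $k$. This holds even for tight programs in which every atom is the head of exactly one rule.
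\end{THE}
\begin{proof}
Suppose that for some $c\ge1$ there is such an algorithm for every $k$. Let $Q$ be any pattern, take $K$ and $\lambda$ as above, and put
\[
k=|V(K)|\,(d\lambda g+g+1),\qquad L=\lceil\log_2n\rceil+\lambda m .
\]
Each table entry $T(u)$ will consist of a binary name of $u$, which makes $T$ injective, followed by $\lambda$ \emph{blocks} of $m$ bits.

\smallskip\noindent\emph{The test.}
Given $(G,y,T)$, the test $\mathcal A$ runs the algorithm for $k$ on $P_b(G,y,T)$ for every frustrated $b$. A run that exceeds its time bound is stopped and answers no. The test accepts if some program is reported consistent. The number of vectors $b$ depends only on $Q$. By a constant number of repetitions and majority votes, we may assume that $\mathcal A$ errs with probability at most $0.01$ whenever all these programs have strong \DC-backdoors of size at most $k$.

The programs have $O(n^{2s})$ literal occurrences. Thus $\mathcal A$, together with all the sampling below, takes time $O(n^{c'})$ for an exponent $c'$ that depends on $c$ and $s$ but \emph{not on $Q$}. We fix $Q$ to be a pattern that Hypothesis~\ref{hyp:plant} provides for $c'$.

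\smallskip\noindent\emph{Experiment 0.}
For $\beta\in\{0,1\}$, generate an instance by the following independent choices.
\begin{enumerate}
\item Draw $G\sim\GG_\beta$. Let $S$ be its set of planted positions, with $S=\emptyset$ if $\beta=0$.
\item Draw uniform maps $h_1,\dots,h_\lambda:[n]\to\{0,1\}$, and let $h=(h_1,\dots,h_\lambda)$. Put $y_i=\pi(h(E_i))$ for $i\notin S$, and draw $y_i\in\Sigma$ uniformly for $i\in S$.
\item Draw $G'\sim\GG_1$, with planted positions $S'$, and a uniform $\rho\in\{0,1\}^m$.
\item For each $u\in[n]$ and $\nu\in[\lambda]$, draw a uniform seed $\sigma_{u,\nu}$. Let block $\nu$ of $T(u)$ be $f_{G'}(\sigma_{u,\nu})\oplus h_\nu(u)\rho$.
\end{enumerate}
We write $p^r_\beta$ for the probability that $\mathcal A$ accepts in Experiment $r$.

The edges at the positions $S'$ cover only $q$ vertices. So the set $W$ of restrictions to $S'$ of outputs of $f_{G'}$ has at most $2^q$ elements. Let $\rho'$ be the restriction of $\rho$ to $S'$. The sets $W$ and $W\oplus\rho'$ are disjoint except with probability $2^{2q-g}\le2^{-4q}<0.01$.

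Suppose that they are disjoint. Then the bits at $S'$ in block $\nu$ of $T(u)$ determine $h_\nu(u)$. Lemma~\ref{lem:backdoor} applies with $J$ the set of these $\lambda g$ positions. So all programs considered by $\mathcal A$ have strong \DC-backdoors of size at most $k$.

If $\beta=0$, no frustrated $b$ has a $b$-copy $\varphi$, since $h\circ\varphi$ would satisfy all $g$ equations. If $\beta=1$, the planted injection is a $b$-copy for $b=(y_{\iota(1)},\dots,y_{\iota(g)})$. This vector is uniform, so by Lemma~\ref{lem:frust} it is frustrated with probability at least $0.99$. Lemma~\ref{lem:cons} now gives
\[
p^0_0\le0.02,\qquad p^0_1\ge0.97 .
\]

\smallskip\noindent\emph{Experiment 1.}
Draw $G'$ from $\GG_0$ instead. The generation of the instance does not use $S'$. So an algorithm that receives $G'$ can make all other choices itself and run $\mathcal A$, in time $O(n^{c'})$. By the choice of $Q$, we have $|p^1_\beta-p^0_\beta|<0.1$ for both $\beta$ and all large $n$.

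\smallskip\noindent\emph{Experiment 2.}
In addition, replace the $\lambda n$ strings $f_{G'}(\sigma_{u,\nu})$ by independent uniform strings. We replace them one at a time. Once all other random choices are fixed, the outcome of $\mathcal A$ is computed from the current string by a circuit of polynomial size. By Hypothesis~\ref{hyp:prg}, for a $1-o(1)$ fraction of the $G'$ each replacement changes the acceptance probability by at most $n^{-2}$. Hence $|p^2_\beta-p^1_\beta|=o(1)$. All blocks of $T$ are now uniform and independent of $G$, $h$, and $y$, so we may sample them directly.

\smallskip\noindent\emph{Experiment 3.}
In addition, draw all labels uniformly. Let $G^\circ\sim\GG_0$ be the hypergraph from which $G$ was obtained by overwriting, with $G^\circ=G$ if $\beta=0$. In Experiment~2, the $\nu$-th bits of the labels form the string $f_{G^\circ}(h_\nu)$ with the positions in $S$ overwritten by random bits. The seed $h_\nu$ is used nowhere else. Replacing these $\lambda$ generator outputs one at a time, Hypothesis~\ref{hyp:prg} gives $|p^3_\beta-p^2_\beta|=o(1)$.

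\smallskip
Altogether $p^3_1-p^3_0\ge0.75-o(1)$. In Experiment~3, both $y$ and $T$ are independent of $G$. Consider the algorithm that receives $G$, draws uniform labels and blocks, and runs $\mathcal A$. It takes time $O(n^{c'})$ and has advantage at least $0.75-o(1)$ between $\GG_0$ and $\GG_1(Q)$. This contradicts the choice of $Q$.
\end{proof}

\begin{COR}\label{cor:all}
Assume the hypotheses of Theorem~\ref{the:hard}, and let $\mathcal C$ be \DC, \DBC, \DEC, or \DBEC. There is no function $f$ such that consistency, credulous reasoning, skeptical reasoning, counting, or enumeration of answer sets can be done in time $f(k)\|P\|^{O(1)}$ on all programs with a strong $\mathcal C$-backdoor of size at most $k$.
\end{COR}
\begin{proof}
A strong \DC-backdoor is a strong $\mathcal C$-backdoor. Counting and enumeration decide consistency. For the two reasoning problems, add the rule $a\leftarrow\neg a'$ with new atoms $a$ and $a'$. This creates no cycle. Then $a$ is in some answer set exactly if the program is consistent, and $a'$ is in all answer sets exactly if it is inconsistent.
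\end{proof}

\section{Programs of Bounded Directed Treewidth}
We now show that hidden backdoors can be used, even for \DBEC, when $D_P$ has small directed treewidth~\cite{JRST}. Small directed treewidth alone is of no help. \textsc{Consistency} is NP-hard when all strong components have at most two atoms, by the usual encoding of SAT. The reduction from \textsc{Hitting Set} to backdoor detection in~\cite[Proposition~2]{F} also produces only such components.

\subsection{Restrictions}
For sets $A$ and $M$ of atoms, let $P[A,M]$ be obtained as follows. Keep only the rules with head in $A$. Delete those with a body literal that is over an atom outside $A$ and is false in $M$. Then delete the remaining literals over atoms outside $A$. In particular, $P_\tau=P[\at(P)\setminus X,\tau^{-1}(1)]$ for $\tau:X\to\{0,1\}$.

\begin{LEM}\label{lem:restrict}
Let $X$ be a strong \DBEC-backdoor of $P$, and let $A$ and $M$ be sets of atoms.
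\begin{enumerate}
\item[(a)] If $M\in\AS(P)$, then $M\cap A\in\AS(P[A,M])$.
\item[(b)] $X\cap A$ is a strong \DBEC-backdoor of $P[A,M]$.
\item[(c)] $|\AS(P)|\le2^{|X|}$.
\end{enumerate}
\end{LEM}
\begin{proof}
(a) Let $N$ be the least model of $P[A,M]^{M\cap A}$. Since $M\cap A$ is a model of this program, $N\subseteq M\cap A$. The set $N\cup(M\setminus A)$ satisfies the rules of $P^M$ with head in $A$ by the choice of $N$. It satisfies the other rules because it is contained in $M$ and agrees with $M$ outside $A$. So it contains $M$, and $N=M\cap A$.

(b) Extend an assignment $\tau$ on $X\cap A$ to $\tau'$ on $X$ by the values in $M$. The signed dependency graph of $P[A,M]_\tau$ is a subgraph of that of $P_{\tau'}$.

(c) By (a) and Lemma~\ref{lem:zhao}, an answer set $M$ equals $\tau^{-1}(1)\cup\mathrm{WF}(P_\tau)$, where $\tau$ is the assignment that $M$ induces on $X$.
\end{proof}

\subsection{Splitting an Unknown Backdoor}
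A set $Y$ is a \emph{balanced separator} for a vertex set $W$ of a digraph $D$ if each strong component of $D-Y$ contains at most half of $W$. We need one fact about an $n$-vertex digraph $D$ of directed treewidth $w$. After preprocessing in time $2^{O(w\log w)}n^{O(1)}$, a balanced separator of size at most $\omega=O(w+1)$ can be found for any $W$ in polynomial time.

Indeed, an arboreal decomposition of width $O(w+1)$ can be computed within the preprocessing time~\cite{CLMS}. For nonempty $W$, take a deepest node whose subtree holds more than half of $W$. Its bag together with the guards of its incident edges is a balanced separator. By intersecting with $A$, we also get such separators in every induced subgraph $D[A]$.

The next lemma adapts the usual recursive construction of decompositions from separators~\cite{JRST}.

\begin{LEM}\label{lem:split}
Let $D$ be a digraph on $n\ge1$ vertices in which balanced separators of size at most $\omega$ can be found in polynomial time. Then we can compute in polynomial time a family of pairs $(Y,C)$ of vertex sets, with $|Y|\le6\omega$ and $C\neq\emptyset$, such that:
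\begin{enumerate}
\item[(a)] each strong component of $D-Y$ is contained in $C$ or disjoint from $C$;
\item[(b)] each vertex lies in $C$ for at most $\log_2n+2$ pairs;
\item[(c)] for each nonempty vertex set $X$ there is a pair with $X\subseteq C$ such that no strong component of $D-Y$ contains all of $X$.
\end{enumerate}
\end{LEM}
\begin{proof}
Output $(\emptyset,V(D))$. Then process pairs $(Z,C)$ in which $C$ is a strong component of $D-Z$ and $|Z|\le4\omega$, starting with $Z=\emptyset$ and the strong components of $D$.

To process $(Z,C)$, let $Y'$ be the union of balanced separators for $Z$ and for $C$. Put $Y=Z\cup Y'$ and output $(Y,C)$. For each strong component $C'\subseteq C$ of $D-Y$, let $C''$ be the strong component of $D-Y'$ that contains it. Put $Z'=Y'\cup(Z\cap C'')$ and process $(Z',C')$.

We have $|Z'|\le2\omega+|Z|/2\le4\omega$ and $Z'\subseteq Y$. The strong component of $D-Z'$ that contains $C'$ lies in $C''$ and hence avoids $Y$. So it equals $C'$, as required.

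Property (a) holds because $Z\subseteq Y$. The sets $C$ at any one depth of the recursion are disjoint, and $|C'|\le|C|/2$. This gives (b) and the time bound. For (c), use $(\emptyset,V(D))$ if no strong component of $D$ contains $X$. Otherwise use the output for a deepest processed set $C$ that contains $X$.
\end{proof}

\begin{THE}\label{the:dtw}
Given a normal program $P$ and an integer $k$ such that $P$ has a strong \DBEC-backdoor of size at most $k$, we can compute $\AS(P)$ in time $2^{O((k+w)^2)}\|P\|^{O(1)}$, where $w$ is the directed treewidth of $D_P$.
\end{THE}
\begin{proof}
Let $D=D_P$ and $n=|\at(P)|$. We define a procedure $\textsc{List}(R,A,j)$ for programs $R$ whose dependency graph is a subgraph of $D[A]$. It generates candidates and returns those that are answer sets of $R$. The first candidate is $\mathrm{WF}(R)$, and if $j=0$ or $A=\emptyset$ there are no others.

Otherwise, go through all pairs $(Y,C)$ that Lemma~\ref{lem:split} gives for $D[A]$, and all $N_0\subseteq Y$. Order the strong components $C_1,\dots,C_r$ of $D[A]-Y$ so that no edge leads to a later component. Put $A_i=C_1\cup\dots\cup C_i$. Put $j_i=j-1$ if $C_i\subseteq C$, and $j_i=0$ otherwise. Starting from $\mathcal L_0=\{\emptyset\}$, let $\mathcal L_i$ consist of those sets
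\[
N\cup N'\quad\text{with}\quad N\in\mathcal L_{i-1},\quad N'\in\textsc{List}\bigl(R[C_i,N_0\cup N],\,C_i,\,j_i\bigr)
\]
that are answer sets of $R[A_i,N_0]$. The sets $N_0\cup N$ with $N\in\mathcal L_r$ are candidates. The algorithm calls $\textsc{List}(P,\at(P),k)$.

\smallskip\noindent\emph{Correctness.}
We show by induction on $j$ that the procedure returns every $M\in\AS(R)$ if $R$ has a strong \DBEC-backdoor $X\subseteq A$ with $|X|\le j$. For $X=\emptyset$ this is Lemma~\ref{lem:zhao}. Otherwise take the pair from Lemma~\ref{lem:split}(c) and $N_0=M\cap Y$. By parts (a) and (c) of that lemma, $|X\cap C_i|\le j_i<j$ for all $i$.

Rules with head in $A_i$ mention only atoms of $A_i\cup Y$. Therefore $R[A_i,N_0]=R[A_i,M]$ and $R[C_i,N_0\cup(M\cap A_{i-1})]=R[C_i,M]$. Suppose $M\cap A_{i-1}\in\mathcal L_{i-1}$. By Lemma~\ref{lem:restrict}(a),(b) and the induction hypothesis, the corresponding recursive call returns $M\cap C_i$. By Lemma~\ref{lem:restrict}(a), $M\cap A_i$ is then kept in $\mathcal L_i$. So $M$ becomes a candidate.

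\smallskip\noindent\emph{Running time.}
Every program that occurs arises from $P$ by repeated restriction. By Lemma~\ref{lem:restrict}(b),(c), every list has at most $2^k$ members. So a call takes time $2^{6\omega+2k}\|P\|^{O(1)}$, including its subcalls with last argument $0$ and excluding its other subcalls.

Give a call the weight $|A|$. By Lemma~\ref{lem:split}(b), its subcalls with positive last argument have total weight at most $\Lambda|A|$, where $\Lambda=2^{6\omega+k}(\log_2n+2)$. Thus there are at most $k\Lambda^kn$ calls with positive last argument. From $(\ln n)^k\le k!\,n$ we get $(\log_2n+2)^k\le2^{O(k^2)}n$, and the bound follows.
\end{proof}

\section{Relationship to Other Backdoor Problems}
Theorem~\ref{the:hard} separates strong backdoors from \emph{deletion} backdoors, which must contain an atom of every forbidden cycle. Deletion backdoors can be found in fixed-parameter time for \DC~\cite{CLLOR} and \DBC~\cite{CCHM}. For \DEC{} they can be approximated in fixed-parameter time, to within a function of the optimum~\cite{GKKW}. So for these three classes the existence of a small deletion backdoor makes a program easy, whereas under our hypotheses that of a small strong backdoor does not.

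The lower bound also reaches the setting in which backdoors were introduced~\cite{WGS}. A set of variables is a \emph{strong unit-propagation backdoor} of a CNF formula if, after any assignment to it, unit propagation either finds a conflict or satisfies the formula. Finding such sets is known to be hard~\cite{Sz}. We obtain hardness of solving the formula.

\begin{COR}\label{cor:sat}
Under the hypotheses of Theorem~\ref{the:hard}, there is no function $f$ such that satisfiability can be decided in time $f(k)\|F\|^{O(1)}$ on all 3-CNF formulas $F$ with a strong unit-propagation backdoor of size at most $k$.
\end{COR}
\begin{proof}
Let $P$ be tight, with exactly one rule for each atom. For each rule $a\leftarrow l_1,\dots,l_j$ take new variables $o_0,\dots,o_j$. Write the usual clauses for the unit $o_0$, for $o_i\leftrightarrow(o_{i-1}\wedge l_i)$ with $i\in[j]$, and for $a\leftrightarrow o_j$. The resulting 3-CNF formula is satisfiable if and only if $P$ is consistent.

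Let $X$ be a strong \DC-backdoor of $P$ and $\tau$ an assignment to $X$. Suppose that unit propagation finds no conflict. If $a\notin X$ and $\tau$ falsifies a body literal of its rule, then $a$ is propagated to false. The other atoms outside $X$ get values by induction along the acyclic graph $D_{P_\tau}$. After that, all new variables get values, and so the formula is satisfied. Hence $X$ is a strong unit-propagation backdoor, and Theorem~\ref{the:hard} applies.
\end{proof}

Finally, we explain the form of our hypotheses. Consider \textsc{Consistency} on pairs $(P,k)$ where $P$ is promised to have a strong $\mathcal C$-backdoor of size at most $k$.

\begin{PRO}\label{pro:why}
If $\mathrm{FPT}=\mathrm{W[P]}$, this problem is fixed-parameter tractable for all four classes $\mathcal C$. If \textsc{Clique} has a many-one fpt-reduction to it for $\mathcal C\in\{\DC,\DBC,\DEC\}$, then the complement of \textsc{Clique} can be accepted in nondeterministic fixed-parameter time.
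\end{PRO}
\begin{proof}
Under the promise, $P$ is consistent if and only if $\tau^{-1}(1)\cup\mathrm{WF}(P_\tau)$ is an answer set for some assignment $\tau$ to at most $k$ atoms. This can be verified in polynomial time after guessing $O(k\log\|P\|)$ bits, so the question is in W[P].

For the second claim, run the reduction and guess a backdoor. Verify that all its reducts are in $\mathcal C$ and that none of the at most $2^k$ candidates is an answer set. Membership in $\mathcal C$ is decidable in polynomial time; for \DEC{} see~\cite{RST,F}.
\end{proof}

\section{Conclusion}
Under two average-case hypotheses, a small strong backdoor to a directed target class does not by itself give fixed-parameter tractability. Whoever knows the backdoor solves the program in time $2^k$ times a fixed polynomial. Without it, the degree of the polynomial must grow with $k$. This already happens for acyclic programs, so it is not caused by the hardness of recognizing bad even cycles. For bounded directed treewidth the obstacle disappears, even for \DBEC.

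Three questions remain open. Our hard programs have long rule bodies; is ASP fixed-parameter tractable in the backdoor size together with the maximum body length? Can hidden \emph{deletion} backdoors to \DBEC{} be used in fixed-parameter time? Can Hypothesis~\ref{hyp:plant} be replaced by a worst-case assumption?

\end{document}
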